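# Reset-induced entrainment of large networks of electrically coupled hybrid neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap junctions join neurons of unequal intrinsic frequency into large and irregular networks. We ask when such a network can lock to a common rhythm at a coupling strength that does not depend on its size. We treat hybrid (threshold-and-reset) neurons with weak, symmetric voltage coupling and no added spike pulse, on graphs of bounded degree. The reset gives the interaction function a corner at the origin. When both one-sided slopes are positive, their ratio $\rho$ is a sharp threshold for the volume growth rate of the architecture. Below the threshold, every finite connected subnetwork tolerates a frequency spread proportional to the coupling and independent of size. It then has exactly one locked state in which neighbors fire nearly together, and this state is exponentially stable for almost every choice of frequencies. Above the threshold, an arbitrarily small spread excludes such states on some subnetwork. These results hold for the full hybrid equations. For any degree bound, we exhibit resonate-and-fire neurons that entrain all connected networks obeying that bound in this sense. In contrast, no smooth phase model has the corresponding small-lag property even on the subnetworks of the cubic lattice.

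## 1 Introduction

Electrically coupled populations of neurons can contain many thousands of cells, each connected to only a few others. No two of these cells have quite the same intrinsic frequency. If the population is to share one rhythm, local currents must compensate for frequency differences accumulated over the whole network. It is therefore natural to ask which properties of the cells, and of their connectivity, allow a fixed coupling strength to entrain a network of any size.

Chartrand, Goldman and Lewis [1] examined the cellular side of this question for the resonate-and-fire model [2]. They found that subthreshold currents synchronize pairs most effectively when the reset produces a plateau, and that the reset adds an even component to the interaction function. From three-cell networks, they inferred that a small even component should matter little in large networks and that a large one tends to oppose synchrony. They left the analysis of large networks open.

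Most of what is known about large, locally coupled networks concerns smooth phase models. With sinusoidal coupling and random frequencies, the probability that a lattice locks tends to zero as it grows [3]. Sakaguchi, Shinomoto and Kuramoto [4] observed that an even component can reverse this conclusion. Its effect has been analyzed on chains [5, 6] and on arrays that decompose into chains [7], and has been studied in higher dimensions by simulation and continuum approximation [8, 9]. For hybrid neurons, work on phase locking has centered on pairs, global coupling, or the weak coupling limit at fixed size [10, 11, 12]. Excitatory pulses can also synchronize a network by triggering an instantaneous cascade of spikes [13, 14], a mechanism that subthreshold coupling lacks.

Our starting point is a feature that is noted in [1] but removed by the Fourier truncation used there for three cells. The interaction function of a hybrid neuron has unequal slopes on the two sides of the origin. Its even component is therefore of first order in the phase difference, and remains comparable to the odd component however close the cells are to synchrony. We assume that both slopes are positive and call the ratio of the larger to the smaller $\rho$. For weak symmetric coupling on graphs of bounded degree, we show that size-independent entrainment with small lags between neighbors is decided by comparing $\rho$ with the exponential growth rate of balls in the graph. The comparison recalls the threshold for biased random walks on trees [15] and the effect of directional bias on entrainment by a pacemaker [16, 17]. Here the junctions are symmetric, and the bias comes from the reset.

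The main difficulty is that the usual phase reduction is justified at fixed network size. Its corrections couple distant cells with either sign, while the restoring rates of a large locked network can be exponentially small in its size [18]. The corrections thus cannot be dismissed by a spectral gap argument. We replace averaging by an exact equation for periodic solutions, and extend Ermentrout's stability criterion [19] to the signed, nonlocal matrices that result.

Section 2 defines the model, and Section 3 derives the exact reduction. Section 4 proves existence and uniqueness of the near-synchronous locked state, and its stability for almost all frequencies (Theorem 4.1). Section 5 proves a converse on subnetworks (Theorem 5.1) and deduces the growth threshold (Corollary 5.2). In Section 6 we compute $\rho$ for resonate-and-fire neurons and compare with smooth phase models. Supporting proofs and calculations are in the Appendix.

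## 2 Network model

### 2.1 Hybrid neurons

The state of a cell is $x\in\mathbb R^m$. Its first coordinate is the voltage $v$, and $e$ is the corresponding unit vector. The cell obeys $\dot x=f(x)$ until $v$ reaches $v_T$ from below. It is then reset to $R(x)$, which has voltage $v_R$. We assume that $f$ and $R$ are smooth and that the voltage jump
$$J=v_R-v_T$$
is nonzero. Both the hard and the soft reset of [1] have this form.

We assume that the cell has a spiking cycle $\bar x:[0,1]\to\mathbb R^m$, with time scaled to make the period one. Thus $\bar v(1)=v_T$ and $\bar x(0)=R(\bar x(1))$. We require two properties.

- *Transversality.* We have $\bar v'(1)>0$, and $\bar v'(t)<0$ at any $t\in(0,1)$ with $\bar v(t)=v_T$. Downward crossings occur after a plateau and do not trigger a reset.
- *Stability.* The derivative $M$ of the return map on the threshold has spectral radius less than one.

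### 2.2 The corner of the interaction function

The phase response curve $Z$ solves $Z'=-Df(\bar x)^TZ$ with $Z\cdot f(\bar x)=1$ and the boundary condition [1, 20]
$$Z(1)\cdot q=Z(0)\cdot DR\,q\qquad\text{for all $q$ tangent to the threshold.}\tag{2.1}$$
Extending $\bar v$ periodically, the interaction function is
$$H(\phi)=\int_0^1Z_v(t)\,[\bar v(t+\phi)-\bar v(t)]\,dt .$$
It is continuous and periodic, vanishes at $0$, and is smooth on $[0,1]$. For $0<\phi<1$,
$$H'(\phi)=\int_0^1Z_v(t)\,\bar v'(t+\phi)\,dt+JZ_v(1-\phi),\tag{2.2}$$
where $\bar v'$ is the pointwise derivative. The slopes $a_\pm=H'(0^\pm)$ are therefore
$$a_+=\int_0^1Z_v\bar v'\,dt+JZ_v(1),\qquad a_-=\int_0^1Z_v\bar v'\,dt+JZ_v(0).\tag{2.3}$$
They differ whenever $Z_v$ jumps at the reset. **We assume throughout that $a_+>0$ and $a_->0$**, and define
$$\rho=\max\{a_+/a_-,\ a_-/a_+\}.$$
If $a_+>a_-$, a leading cell advances its neighbor more than the neighbor delays it.

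### 2.3 Coupling and coherent states

Let $G$ be a connected graph with $N\ge2$ vertices, degrees at most $D$, and graph distance $d$. The network is
$$\dot x_i=\omega_if(x_i)+Ke\sum_{j\sim i}k_{ij}(v_j-v_i),\qquad k_{ij}=k_{ji}\in[k_*,1],\tag{2.4}$$
together with the reset of each cell. Here $k_*>0$ is fixed and the frequencies $\omega_i$ lie in $[1,2]$. For resonate-and-fire cells, this is the network of [1] with the magnitude of the added $\delta$-function spike set to zero.

A *locked state* is a solution
$$x_i(t)=y_i(\Omega t+\theta_i),\qquad \Omega>0,\quad\theta\in\mathbb R^N,$$
where each $y_i$ has period one and is reset exactly at the integers. States that differ by a time shift are identified. A locked state is *$\eta$-coherent* if the real phases $\theta_i$ can be chosen so that
$$|\theta_j-\theta_i|\le\eta\quad(j\sim i),\qquad \sup_{[0,1]}|y_i-\bar x|\le\eta .$$
Neighbors then fire nearly together, although distant cells need not.

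The geometry of the network enters through the discounted volume
$$S_\sigma(G)=\max_{o\in G}\sum_{i\in G}\sigma^{-d(o,i)},\qquad\sigma>1 .$$

All constants $c,C$, implied constants, and smallness conditions depend only on the cell and on $D$, $k_*$, $\sigma$, except that the upper bound on $K$ may also depend on $\eta$. **None depends on $N$ or $G$.**

## 3 Phase reduction of locked states

### 3.1 Response of a single cell

One linear problem governs both existence and stability. A superscript $v$ denotes the voltage component of a vector.

**Lemma 3.1.** *Let $\zeta$ range over a compact subset of $\{\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le\pi\}$. For each finite $\mathbb C^m$-valued measure $\mu$ on $(0,1)$, the problem*
$$q'=(Df(\bar x)-\zeta)q-u f(\bar x)+\mu,\qquad q^v(1)=0,\quad q(0)=DR\,q(1)$$
*has a unique solution $(q,u)$ with $u\in\mathbb C$. It satisfies $\sup|q|+|u|\le C\|\mu\|$, and $u=\int Z\cdot d\mu$ when $\zeta=0$. If $Df(\bar x)$, $f(\bar x)$ and $DR$ are perturbed uniformly by $O(K)$ with $K$ small, the same holds, with an error $O(K\|\mu\|)$ in the last formula.*

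*Proof.* Variation of constants reduces the problem to $m+1$ linear equations for $(q(0),u)$. Let $\Phi$ be the fundamental matrix of $Df(\bar x)$. If $\mu=0$, then
$$e^\zeta q(1)=\Phi(1)DR\,q(1)-u\Big(\int_0^1e^{\zeta s}ds\Big)f(\bar x(1)).$$
Projecting along $f$ onto the threshold gives $e^\zeta q(1)=Mq(1)$, so $q(1)=0$. The integral does not vanish in the given strip, so $u=0$. The linear system is thus invertible, and compactness gives the bound and its persistence under perturbation. For $\zeta=0$, integrate $(Z\cdot q)'=-u+Z\cdot\mu$ and use (2.1). ∎

For an input current $I\in L^1(0,1)$, consider
$$y'=\nu f(y)+eI,\qquad y^v(1)=v_T,\quad y(0)=R(y(1)),\tag{3.1}$$
with unknown $(y,\nu)\in W^{1,1}\times\mathbb R$. By Lemma 3.1 at $\zeta=0$, the implicit function theorem applies at $(\bar x,1)$. For $\|I\|_1$ small, there is a locally unique solution $(y[I],\nu[I])$. It is $C^2$ in $I$ with bounded derivatives, and
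$$D\nu[0]\,I=-\int_0^1Z_vI\,dt.\tag{3.2}$$
We write $V[I]$ for the periodic extension of the voltage of $y[I]$.

### 3.2 The exact locking equation

For $b\in\mathbb C^N$, define
$$|\nabla b|_i=\sum_{j\sim i}|b_j-b_i|,\qquad [b]_i=\sum_l\varepsilon^{1+d(i,l)}|\nabla b|_l,\qquad\varepsilon=C_1\sqrt K,$$
where $C_1$ is a sufficiently large constant.

**Proposition 3.2.** *For small $\eta$ and $K$, there is a Lipschitz map $W:\mathbb R^N\times[\frac12,4]\to\mathbb R^N$, with $W(0,\Omega)=\Omega\mathbf 1$, that has the following properties.*

*(i) The network with frequencies $\omega=W(\theta,\Omega)$ has a locked state with phases $\theta$ and frequency $\Omega$, for which $y_i-\bar x$ and its derivative are uniformly $O(K)$. Every $\eta$-coherent state is one of these.*

*(ii) For all $\theta,\tilde\theta$,*
$$W_i(\theta,\Omega)-W_i(\tilde\theta,\Omega)=-K\Big(\sum_{j\sim i}k_{ij}\big[H(\theta_j-\theta_i)-H(\tilde\theta_j-\tilde\theta_i)\big]+E_i\Big),\qquad|E_i|\le[\theta-\tilde\theta]_i .$$

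*(iii) $W_i(\theta,\Omega)-W_i(\theta,\tilde\Omega)=(1+O(K))(\Omega-\tilde\Omega)$.*

*Proof.* Put $\kappa=K/\Omega$ and $\phi_{ij}=\theta_j-\theta_i$. In a locked state, $y_i$ solves (3.1) with $\nu_i=\omega_i/\Omega$ and
$$I_i=\kappa\sum_{j\sim i}k_{ij}\big(V_j(\cdot+\phi_{ij})-V_i\big),\tag{3.3}$$
where $V_j$ is the voltage of $y_j$.

Substitute $V_j=V[I_j]$. Translations preserve the $L^1$ norm over a period, so the right side of (3.3) is a contraction on a small ball in the norm $\max_i\|I_i\|_1$. Its fixed point satisfies $\|I_i\|_\infty\le CK$, and it vanishes if $\theta=0$. Define $W_i=\Omega\,\nu[I_i]$. By (3.1), $y_i-\bar x$ and its derivative are $O(K)$. Transversality then excludes additional resets, so we have a solution of (2.4).

Conversely, take an $\eta$-coherent state. Integrating its voltage equation over one cycle gives $-J=\nu_i(-J+O(\eta+K))$. Hence $\nu_i$ is close to one and $\Omega\in[\frac12,4]$. By (3.1), $y_i$ is close to $\bar x$ in $W^{1,1}$. Local uniqueness in (3.1), and uniqueness of the fixed point, prove (i).

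For (ii), put $b=\theta-\tilde\theta$ and $n_i=\|I_i-\tilde I_i\|_1$. Subtracting the two versions of (3.3) gives, in $L^1$,
$$I_i-\tilde I_i=\kappa\sum_{j\sim i}k_{ij}\big(V_j(\cdot+\phi_{ij})-V_j(\cdot+\tilde\phi_{ij})\big)+O\Big(K\sum_{d(i,j)\le1}n_j\Big).\tag{3.4}$$
Any periodic function of bounded variation satisfies $\|V(\cdot+s)-V\|_1\le|s|\operatorname{Var}V$. Therefore
$$n_i\le CK|\nabla b|_i+CK\sum_{d(i,j)\le1}n_j .\tag{3.5}$$
On iterating (3.5), the term $|\nabla b|_l$ first appears after $d(i,l)$ steps, and each step has at most $D+1$ choices. With a larger $C$,
$$n_i\le\sum_l(CK)^{1+d(i,l)}|\nabla b|_l .$$

By (3.2),
$$\nu[I_i]-\nu[\tilde I_i]=-\int_0^1 Z_v(I_i-\tilde I_i)\,dt+O(Kn_i).$$
Insert (3.4), and replace $V_j$ by $\bar v$ using $\operatorname{Var}(V_j-\bar v)\le CK$. This gives the formula in (ii), with
$$|E_i|\le CK|\nabla b|_i+C\sum_{d(i,j)\le1}n_j\le\sum_l(C'K)^{\max\{1,d(i,l)\}}|\nabla b|_l\le[b]_i .\tag{3.6}$$

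Finally, the fixed point is uniformly Lipschitz in $\kappa$, and $|\kappa-\tilde\kappa|\le4K|\Omega-\tilde\Omega|$. Since $\nu[I_i]=1+O(K)$, (iii) follows. ∎

Taking $\tilde\theta=0$, we obtain the exact locking equation
$$\Omega=\omega_i+K\Big(\sum_{j\sim i}k_{ij}H(\theta_j-\theta_i)+E_i\Big),\qquad|E_i|\le[\theta]_i .\tag{3.7}$$
The correction to the phase model is controlled by the phase differences, with weights that decay exponentially in distance. No assumption on the order of the spikes was needed.

### 3.3 The effective coupling matrix

Fix $c_0=\frac12k_*\min(a_+,a_-)$ and $c_1=2\max(a_+,a_-)$. We call a real matrix $\mathcal L$ *admissible* if
$$(\mathcal Lb)_i=\sum_{j\sim i}c_{ij}(b_j-b_i)+(\mathcal Eb)_i,\qquad c_0\le c_{ij}\le c_1,$$
where $|(\mathcal Eb)_i|\le[b]_i$ for all real $b$. Testing on constant and coordinate vectors gives
$$\mathcal L\mathbf 1=0,\qquad|\mathcal E_{ij}|\le2D\varepsilon^{\max\{1,d(i,j)\}}.\tag{3.8}$$

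Off-diagonal entries of $\mathcal L$ may be negative, so the maximum principle need not hold. The next lemma, proved in Appendix A.1, takes its place.

**Lemma 3.3.** *Let $Q=2Dc_1/c_0$ and let $K$ be small. Every admissible $\mathcal L$ has a left null vector $p$ with $p_i>0$, $\sum_i p_i=1$, and $p_j\le Qp_i$ for $j\sim i$. Moreover,*
$$\operatorname{Re}\sum_ip_i\,\overline{b_i}\,(\mathcal Lb)_i\le-c\sum_ip_i|\nabla b|_i^2\qquad(b\in\mathbb C^N).\tag{3.9}$$

Suppose that $\theta$ and $\tilde\theta$ both have lags at most $\eta$ across every edge. Then Proposition 3.2(ii) can be written
$$W(\theta,\Omega)-W(\tilde\theta,\Omega)=-K\mathcal L(\theta-\tilde\theta)\tag{3.10}$$
with an admissible $\mathcal L$ that depends on the two states. To see this, take $c_{ij}/k_{ij}$ to be the difference quotient of $H$, or $a_+$ if the two lags agree. This number is within $C\eta$ of the interval between $a_-$ and $a_+$. With $b=\theta-\tilde\theta$, take row $i$ of $\mathcal E$ to be
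$$b'\longmapsto\frac{E_i}{[b]_i}\sum_l\varepsilon^{1+d(i,l)}\sum_{j\sim l}\operatorname{sgn}(b_j-b_l)\,(b'_j-b'_l),$$
or zero if $[b]_i=0$. In particular, the choice $\tilde\theta=0$ gives
$$\Omega-\omega_i=K(\mathcal L\theta)_i,\qquad\text{and hence}\qquad\Omega=\sum_ip_i\omega_i .\tag{3.11}$$

## 4 Synchronization of large networks: effect of the corner

**Theorem 4.1.** *Under the assumptions of Section 2, let $1<\sigma<\rho$. There are constants $c,C>0$, and for each sufficiently small $\eta>0$ a constant $K_0>0$, such that the following holds on every graph $G$. Suppose that*
$$0<K\le K_0,\qquad 0<\delta\le\frac{c\,\eta K}{S_\sigma(G)},\qquad\omega\in[1,1+\delta]^N .$$

*(a) The network (2.4) has exactly one $\eta$-coherent locked state. Its lags satisfy $|\theta_j-\theta_i|\le CS_\sigma(G)\,\delta/K$ for $j\sim i$.*

*(b) Its frequency satisfies $\min_i\omega_i\le\Omega\le\max_i\omega_i$. If $a_+>a_-$, then for every cell $o$,*
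$$\Omega\ge\frac{\sum_i\sigma^{-d(o,i)}\omega_i}{\sum_i\sigma^{-d(o,i)}} .$$
*If $a_+<a_-$, this inequality is reversed.*

*(c) For all $\omega$ outside a closed set of Lebesgue measure zero, the state is exponentially orbitally stable.*

### 4.1 Existence and uniqueness

Fix a cell $o$, and put $w_i=\sigma^{-d(o,i)}$ and $s=\operatorname{sgn}(a_+-a_-)$. We claim that whenever all lags are at most $\eta$,
$$s\sum_iw_i\sum_{j\sim i}k_{ij}H(\theta_j-\theta_i)\ge c\sum_iw_i|\nabla\theta|_i .\tag{4.1}$$
An edge with $\phi=\theta_j-\theta_i\ge0$ contributes
$$s\,k_{ij}\big(w_iH(\phi)+w_jH(-\phi)\big)=k_{ij}\,\phi\,\big(s(w_ia_+-w_ja_-)+O(\eta w_i)\big)$$
to the left side. Neighboring weights differ by a factor of at most $\sigma$, so
$$s(w_ia_+-w_ja_-)\ge(\rho-\sigma)\min(a_+,a_-)\min(w_i,w_j).$$
This proves (4.1) for small $\eta$. Because of the corner, every edge contributes with the same sign, whichever of its two cells leads.

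If $D\sigma\varepsilon\le\frac12$, then $\sum_iw_i\varepsilon^{d(i,l)}\le2w_l$. It follows that $\sum_iw_i[\theta]_i\le2\varepsilon\sum_lw_l|\nabla\theta|_l$. Multiplying (3.7) by $sw_i$ and summing, we find for small $K$ that
$$s\sum_iw_i(\Omega-\omega_i)\ge cK\sum_iw_i|\nabla\theta|_i\ge cK|\nabla\theta|_o .\tag{4.2}$$
Equations (3.11) and (4.2) give (b). They also give the lag bound in (a), because $|\Omega-\omega_i|\le\delta$. We choose the constant $c$ in the theorem so that this bound is at most $\eta/2$.

Now consider the bounded open subset of $\mathbb R^{N-1}\times\mathbb R$ defined by
$$U=\{(\theta,\Omega):\ \theta_1=0,\ \ |\theta_j-\theta_i|<\eta\ \text{ for } j\sim i,\ \ \tfrac12<\Omega<4\}.$$
The map $W$ is injective on $\overline U$. Indeed, if two points have the same image, then (3.10) and Proposition 3.2(iii) give
$$K\big(\mathcal L(\theta-\tilde\theta)\big)_i=(1+O(K))(\Omega-\tilde\Omega).$$
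Summing against $p$ gives $\Omega=\tilde\Omega$, and (3.9) then gives $\theta=\tilde\theta$.

By invariance of domain, $W(U)$ is open. Let $X=[1,1+\delta]^N$. The bounds just proved show that a point of $\overline U$ mapped into $X$ lies in $U$. Hence $X\cap W(U)=X\cap W(\overline U)$ is both open and closed in $X$. It contains $W(0,1)=\mathbf 1$, so it equals $X$. By Proposition 3.2(i), with $K$ small relative to $\eta$, this proves (a).

### 4.2 Stability

The set of points of $\overline U$ with $\theta_i=\theta_j$ on some edge is compact and has measure zero. The same is true of its image under the Lipschitz map $W$. To prove (c), it therefore suffices to treat states in which no two neighbors fire simultaneously.

**The variational equation.** Rescale time so that the period is one. Write $F_i=\dot x_i$, $A_i=(\omega_i/\Omega)Df(x_i)$ and $\kappa=K/\Omega$. Between spikes, a perturbation obeys
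$$\dot\xi_i=A_i\xi_i+\kappa e\sum_{j\sim i}k_{ij}(\xi_j^v-\xi_i^v).$$
A spike of cell $i$ at time $t$ is advanced by $\beta=\xi_i^v(t^-)/F_i^v(t^-)$, and produces the jumps
$$\xi_i^+-\beta F_i^+=DR\,(\xi_i^--\beta F_i^-),\qquad\xi_j^+=\xi_j^-+\kappa k_{ij}J\beta\,e\quad(j\sim i).$$
The time shift $\xi=F$ is a solution, with $\beta=1$.

Non-adjacent cells may fire together. The jump at a spike of cell $i$ depends only on $\xi_i$, and changes only cell $i$ and its neighbors. Its coefficients are unaffected by the reset of a non-adjacent cell. Simultaneous jumps therefore commute. Near the orbit, the return map to a section taken between spikes is a selection from finitely many smooth maps, one for each firing order, and these have the same value and derivative at the orbit. The return map is thus differentiable there. It remains to show that the Floquet multiplier $1$ is simple and that all others lie inside the unit circle.

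**A bound on the exponent.** Let $\xi\ne0$ satisfy $\xi(t+1)=e^\zeta\xi(t)$, with $\operatorname{Re}\zeta\ge0$ and $|\operatorname{Im}\zeta|\le\pi$. Put $\tilde\xi=e^{-\zeta t}\xi$ and $\Xi=\max_i\sup|\tilde\xi_i|$. At time $\tau\in(0,1)$ after a spike of cell $i$, variation of constants gives
$$|\tilde\xi_i(\tau)|\le Ce^{-\tau\operatorname{Re}\zeta}|\tilde\xi_i(0^+)|+CK\,\Xi .$$
Periodicity and the jump condition give
$$|\tilde\xi_i(0^+)|\le C|\tilde\xi_i(1^-)|\le C(e^{-\operatorname{Re}\zeta}+K)\,\Xi .$$
Thus $\Xi\le C(e^{-\operatorname{Re}\zeta}+K)\,\Xi$. For small $K$, this confines $\zeta$ to a fixed compact set.

**Reduction to spike times.** Write the advance of a spike of cell $i$ at time $t$ as $b_ie^{\zeta t}$, and set
$$q_i=\tilde\xi_i-b_iF_i,\qquad u_i=\zeta b_i .$$
Subtracting $b_i$ times the equation for $F_i$, we find that between spikes of cell $i$,
$$\dot q_i=(A_i-\zeta)q_i-u_iF_i+\kappa e\sum_{j\sim i}k_{ij}\big[q_j^v-q_i^v+(b_j-b_i)\,dv_j\big].\tag{4.3}$$
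Here $dv_j$ is the distributional derivative of $v_j$, including its atom of mass $J$. The jump condition for cell $i$ becomes exactly the boundary condition of Lemma 3.1. By that lemma, the numbers $n_i=\sup|q_i|+|u_i|$ satisfy (3.5).

Next, regard $b$ as given and consider (4.3) with $\zeta=0$ and unknown $(q^0,u^0)$. Lemma 3.1 and a contraction argument give a unique solution. It is linear in $b$ and again satisfies (3.5). Define the real matrix $\mathcal L$ by $u^0=\kappa\mathcal Lb$. By (2.2) and $\operatorname{Var}(V_j-\bar v)\le CK$, the integral of $Z_v$ against $dv_j$ over a cycle of cell $i$ equals $H'(\theta_j-\theta_i)+O(K)$. The formula for $u$ in Lemma 3.1 and the estimate (3.6) now show that $\mathcal L$ is admissible, with
$$c_{ij}=k_{ij}H'(\theta_j-\theta_i).$$

**The energy estimate.** Let $p$ be given by Lemma 3.3, and write $\|b\|^2=\sum_ip_i|b_i|^2$. Summation over neighbors is bounded in this norm, since $p_j\le Qp_i$. Hence (3.5) gives
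$$|\zeta|\,\|b\|=\|u\|\le\|n\|\le CK\|\nabla b\|.\tag{4.4}$$
The difference $(q-q^0,u-u^0)$ solves (4.3) with $\zeta=0$, $b=0$, and the additional source $-\zeta q_i$. The same estimate gives
$$\|\zeta b-\kappa\mathcal Lb\|\le C|\zeta|\,\|n\|\le CK|\zeta|\,\|\nabla b\|.$$
Taking the inner product with $b$, and using (3.9) and then (4.4),
$$0\le\operatorname{Re}\zeta\,\|b\|^2\le-cK\|\nabla b\|^2+CK|\zeta|\,\|b\|\,\|\nabla b\|\le(-cK+CK^2)\|\nabla b\|^2 .$$
For small $K$, the vector $b$ must be constant. Then (4.4) gives $q=0$ and $\zeta b=0$. Since $\xi\neq0$, we conclude that $\zeta=0$ and that $\xi$ is a multiple of $F$.

Finally, suppose that $\xi(t+1)=\xi(t)+F(t)$. The spike advances then have the form $t+b_i$. The periodic functions $q_i=\xi_i-(t+b_i)F_i$ solve (4.3) with $\zeta=0$ and $u_i=1$. Thus $\kappa\mathcal Lb=\mathbf 1$, which contradicts $p^T\mathcal L=0$. The multiplier $1$ is algebraically simple, and Theorem 4.1 is proved. ∎

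## 5 Loss of synchrony in rapidly branching networks

### 5.1 The load on a single junction

Theorem 4.1 guarantees a tolerance of order $K/S_\sigma$ for every $\sigma<\rho$. We now show that the same expression is an upper bound for every $\sigma>\rho$, once junctions may be removed.

**Theorem 5.1.** *Under the assumptions of Section 2, let $\sigma>\rho$, and let $\eta$ and $K$ be sufficiently small.*

*(a) Every graph $G$ has a spanning tree with the following property. If $C\eta K/S_\sigma(G)<\delta\le1$, then for some $\omega\in\{1,1+\delta\}^N$ the network on this tree has no $\eta$-coherent locked state.*

*(b) Let $G$ be the complete $B$-ary tree of depth $n$, with $B>\sigma$. Let the $\omega_i$ be independent with a fixed nondegenerate law on $[1,2]$. The probability that an $\eta$-coherent locked state exists tends to zero as $n\to\infty$.*

*Proof.* Suppose that a coherent state exists, and take $\mathcal L$ and $p$ from (3.11). Let the removal of an edge $\{o,o'\}$ split the network into $\mathcal B\ni o$ and $\mathcal A\ni o'$. Define
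$$g_j=\sum_{i\in\mathcal B}p_i\mathcal L_{ij}=-\sum_{i\in\mathcal A}p_i\mathcal L_{ij}.$$
Use the first expression for $j\in\mathcal A$ and the second for $j\in\mathcal B$. Every path between the two sides uses the edge, so (3.8) and Lemma 3.3 give
$$g_j=\begin{cases}p_oc_{oo'}\mathbf 1_{j=o'}+O(\varepsilon^{d(o,j)}p_o),&j\in\mathcal A,\\[2pt]-p_{o'}c_{o'o}\mathbf 1_{j=o}+O(\varepsilon^{d(o',j)}p_o),&j\in\mathcal B.\end{cases}$$

Since $\sum_jg_j=0$, we have $p_oc_{oo'}-p_{o'}c_{o'o}=O(\varepsilon p_o)$. The two rates differ by a factor of at most $\rho+C\eta$. For small $\eta$ and $K$, therefore,
$$\sigma^{-1}\le p_{o'}/p_o\le\sigma .\tag{5.1}$$
Also $|\theta_j-\theta_o|\le\eta\,d(o,j)$, so
$$\Big|\sum_{i\in\mathcal B}p_i(\Omega-\omega_i)\Big|=K\Big|\sum_jg_j(\theta_j-\theta_o)\Big|\le C\eta Kp_o .$$
On a tree, (5.1) holds across every edge, and so $p_i\ge\sigma^{-d(o,i)}p_o$. If $\Omega-\omega_i$ has one sign on $\mathcal B$, we conclude that
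$$\min_{i\in\mathcal B}|\Omega-\omega_i|\cdot\sum_{i\in\mathcal B}\sigma^{-d(o,i)}\le C\eta K.\tag{5.2}$$

For (a), let $o'$ attain the maximum $S=S_\sigma(G)$, and take a shortest-path spanning tree rooted at $o'$. Passing to this tree preserves distances from $o'$ and decreases no distance. Let $o$ be the neighbor of $o'$ whose branch $\mathcal B$ maximizes
$$S_{\mathcal B}=\sum_{i\in\mathcal B}\sigma^{-d(o,i)},$$
and put $S_{\mathcal A}=\sum_{i\in\mathcal A}\sigma^{-d(o',i)}$. Since $S\ge1+1/\sigma$, we have $S_{\mathcal B}\ge\sigma(S-1)/D\ge cS$. Maximality at $o'$ gives
$$S_{\mathcal A}+S_{\mathcal B}/\sigma\ge S_{\mathcal B}+S_{\mathcal A}/\sigma,$$
so $S_{\mathcal A}\ge S_{\mathcal B}$. Assign frequency $1$ to $\mathcal B$ and $1+\delta$ to $\mathcal A$. On one of the two sides, $|\Omega-\omega_i|\ge\delta/2$. Applying (5.2) to that side gives $\delta S\le C\eta K$, which proves (a).

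For (b), choose $h<h'$ such that the events $\omega_i\le h$ and $\omega_i\ge h'$ both have positive probability. Fix $r$ so large that $\frac12(h'-h)(B/\sigma)^r>C\eta K$. The tree has $B^{n-r}$ disjoint terminal branches of depth $r$. With probability tending to one, one of these has all frequencies at most $h$, and another has all frequencies at least $h'$. Whatever the value of $\Omega$, one of the two violates (5.2). ∎

### 5.2 The growth threshold

Let $\mathbb G$ be an infinite connected graph of degree at most $D$, representing the junctions that an architecture permits. Its growth rate is
$$\operatorname{gr}(\mathbb G)=\lim_{r\to\infty}N_r^{1/r},\qquad N_r=\max_o\#\{i:d(o,i)\le r\}.$$
By submultiplicativity, the limit exists and $N_r\ge\operatorname{gr}(\mathbb G)^r$.

**Corollary 5.2.** *Under the assumptions of Section 2, the following hold for all sufficiently small $\eta$ and then all sufficiently small $K$. The constants may depend on $\mathbb G$, but not on the subnetwork.*

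*(a) If $\operatorname{gr}(\mathbb G)<\rho$, then every finite connected subgraph of $\mathbb G$, with any frequencies in $[1,1+c\eta K]$, has exactly one $\eta$-coherent locked state.*

*(b) In case (a), let the frequencies be independent with a fixed density supported in that interval. The state is then almost surely exponentially stable. As $N\to\infty$, its frequency converges in probability to the top of the support if $a_+>a_-$, and to the bottom if $a_+<a_-$.*

*(c) If $\operatorname{gr}(\mathbb G)>\rho$, then for every $\delta\in(0,1]$ some finite subtree of $\mathbb G$, with suitable frequencies in $\{1,1+\delta\}$, has no $\eta$-coherent locked state.*

*Proof.* Choose $\sigma$ strictly between $\operatorname{gr}(\mathbb G)$ and $\rho$. Distances in a subgraph are at least those in $\mathbb G$. In case (a), therefore, $S_\sigma(G)\le\sum_rN_r\sigma^{-r}<\infty$, and Theorem 4.1 applies.

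The stability in (b) is Theorem 4.1(c). For the limit, suppose that $a_+>a_-$, let $\omega^*$ be the top of the support, and fix $h>0$. Choose $r$ with $\sum_{l>r}N_l\sigma^{-l}<h$. The subgraph contains at least $N/N_{2r}$ disjoint balls of radius $r$, each with at most $N_r$ cells. With probability tending to one, all frequencies in one of these balls exceed $\omega^*-h$. Theorem 4.1(b), applied at its center, gives $\omega^*-2h\le\Omega\le\omega^*$. The case $a_+<a_-$ is symmetric.

In case (c), a largest ball of radius $r$ has $S_\sigma\ge(\operatorname{gr}(\mathbb G)/\sigma)^r$. This tends to infinity, so Theorem 5.1(a) applies. ∎

Cells of bounded packing density in space, joined by junctions of bounded length, have growth rate one. Any $\rho>1$ suffices for all such networks, regardless of their holes or bottlenecks.

## 6 Resonate-and-fire networks

### 6.1 The plateau regime

We return to the time units of [1], in which the period is $T$. This change does not affect $a_\pm$. The subthreshold dynamics are
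$$\dot v=-\lambda(v-v_{eq})-w,\qquad\dot w=(v-v_{eq})-\lambda w,$$
with $\lambda>0$ and $v_T=0$. For the hard reset to $(v_R,w_R)$, the phase response curve is $Z_v(t)=e^{\lambda(t-T)}\cos(t-T)/\bar v'(T)$ [1]. Equation (2.3) gives
$$a_+-a_-=\frac{J\,(1-e^{-\lambda T}\cos T)}{T\,\bar v'(T)} .$$
A corner is always present, and its sign is that of $J$. Whenever both slopes are positive, the large random networks of Corollary 5.2(b) therefore run at the frequency of their fastest cells if the reset produces a plateau. They run at that of their slowest cells if it produces an after-hyperpolarization.

For $v_{eq}=0$, the slopes are (Appendix A.2)
$$\begin{aligned}Ta_+&=\tfrac12\big(T+\sin T\cos T+\lambda\sin^2T\big)-e^{\lambda T}\sin T,\\ Ta_-&=\tfrac12\big(T-\sin T\cos T+\lambda\sin^2T\big).\end{aligned}\tag{6.1}$$
A plateau, $v_R>0$, corresponds to $\pi<T<2\pi$. Throughout this range, $a_+>a_->0$. The assumptions of Section 2 thus hold, with $\rho>1$, for every such cell and for all nearby parameter values.

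When $w_R=0$, the period is $T=3\pi/2$. Write $\chi=e^{-3\pi\lambda/2}$. For the hard reset, and for the soft reset with the same cycle, we find
$$\rho_{\rm hard}=1+\frac{4\chi^{-1}}{3\pi+2\lambda},\qquad\rho_{\rm soft}=1+\frac{4(\chi+\chi^{-1})}{3\pi(1+\lambda\chi)+2(\lambda-\chi)}.\tag{6.2}$$
At the value $\lambda=0.1$ used in [1], these are approximately $1.67$ and $1.99$. Both tend to infinity with $\lambda$.

**Corollary 6.1.** *Fix $D\ge2$ and $k_*$, and take either cell in (6.2), with $\lambda$ so large that $\rho>D-1$. For all sufficiently small $\eta$ and then $K$, the conclusions of Theorem 4.1 hold on every connected graph of degree at most $D$, with a spread $\delta=c\eta K$ that does not depend on the graph.*

*Proof.* For $D-1<\sigma<\rho$, every such graph satisfies
$$S_\sigma\le1+\sum_{r\ge1}D(D-1)^{r-1}\sigma^{-r}<\infty .\qquad\blacksquare$$

For example, $\lambda=\frac12$ gives $\rho_{\rm hard}\approx5.05$, which covers all networks with at most six junctions per cell.

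### 6.2 Comparison with smooth interaction functions

Consider a phase model
$$\dot\theta_i=\omega_i+K\sum_{j\sim i}k_{ij}\tilde H(\theta_j-\theta_i).\tag{6.3}$$
The analogue of Corollary 5.2(a) fails for every smooth synchronizing interaction function, whatever its even component. This includes the first-harmonic approximation used in [1].

**Proposition 6.2.** *Let $\tilde H$ be $C^2$ near zero, with $\tilde H(0)=0$ and $\tilde H'(0)>0$, and let $k_{ij}=1$. There is $\eta>0$ with the following property. Join two cubes of side $n$ in $\mathbb Z^3$ by one edge, and give them frequencies $1$ and $1+\delta$. For any $K,\delta>0$ and all sufficiently large $n$, (6.3) has no locked solution $\theta\in\mathbb R^N$ with all lags at most $\eta$.*

A smooth model thus has a positive floor on its worst-case lags. The floor tends to zero as the interaction function approaches a corner, so the effect does not require an exact discontinuity. In the phase model we also obtain a basin of attraction that is uniform in size.

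**Proposition 6.3.** *Let $1<\sigma<\rho$ and let $\eta$ be small. On $[-\eta,\eta]$, suppose that $|\tilde H-H|\le h$ and that $\tilde H$ is Lipschitz with difference quotients bounded below by a positive constant. Let a solution of (6.3) have frequencies in $[1,1+\delta]$ and initial lags at most $\ell$. If $\delta/K+h+\ell\le c\eta/S_\sigma(G)$, then its lags never exceed $CS_\sigma(G)(\delta/K+h+\ell)$, and they converge to those of a locked solution.*

Both propositions are proved in Appendix A.3.

## 7 Discussion

### 7.1 Role of the even component

For an odd interaction function, the coupling terms inside any region cancel in pairs. The junctions on its boundary must then carry its entire frequency mismatch. A corner removes this cancellation at first order. Each lag shifts the summed frequency of its two cells in the same direction, which is the content of (4.1). The load on a junction is consequently discounted with distance, at a rate set by $\rho$.

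This changes the picture suggested by three cells. The even component does not average out in a large random network. Below the growth threshold, it makes size-independent entrainment possible and drives the common frequency to an end of the frequency distribution. The result also gives the plateau a second function. Besides strengthening the odd component, as shown in [1], it allows a fast patch of cells to pace a network of any size.

### 7.2 Scope of the analysis

Our results concern states with small lags between neighbors. They do not exclude rotating waves, or locked states with large lags above the threshold, and they leave the case $\operatorname{gr}(\mathbb G)=\rho$ undecided. For the full network, stability is proved when neighbors do not fire at exactly the same time. The admissible coupling is independent of size, but the basin and the rate of attraction may depend on it. A uniform basin is proved only for the phase model.

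We have also omitted the $\delta$-function spike of [1]. A pulse of zero width can carry a neighbor across threshold instantly, which brings in the cascade mechanism of [13, 14]. The results above show that large networks can be entrained without it.

## Appendix A

### A.1 Proof of Lemma 3.3

Suppose first that $p>0$ is a left null vector with $p_j\le2Qp_i$ on all edges. By (3.8), $\sum_ip_i|\mathcal E_{ij}|\le C\varepsilon p_j$. Column $j$ of $p^T\mathcal L=0$ reads
$$\sum_{i\sim j}p_ic_{ij}=p_j\sum_{l\sim j}c_{jl}-\sum_ip_i\mathcal E_{ij}.$$
Hence $c_0p_i\le(Dc_1+C\varepsilon)p_j$ for $i\sim j$. For small $\varepsilon$, the ratio bound improves from $2Q$ to $Q$.

Since $\mathcal L\mathbf 1=0$ and $p^T\mathcal L=0$,
$$2\operatorname{Re}\sum_ip_i\overline{b_i}(\mathcal Lb)_i=-\sum_{i,j}p_i\mathcal L_{ij}|b_j-b_i|^2 .$$
The rates $c_{ij}$ contribute at least $(c_0/D)\sum_ip_i|\nabla b|_i^2$ to the sum on the right. If $d(i,j)=r$, then
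$$|b_j-b_i|^2\le r\sum_{d(i,l)<r}|\nabla b|_l^2 .$$
For given $l$ and $r$, at most $(D+1)^{2r}$ pairs $(i,j)$ occur, and each has $p_i\le Q^rp_l$. The contribution of $\mathcal E$ is therefore bounded in absolute value by
$$\sum_{r\ge1}2Dr\big(\varepsilon Q(D+1)^2\big)^r\sum_lp_l|\nabla b|_l^2\le C\varepsilon\sum_lp_l|\nabla b|_l^2 .$$
This proves (3.9) for any such $p$.

To construct $p$, let $\mathcal L_t$ be obtained by replacing $\mathcal E$ with $t\mathcal E$, for $0\le t\le1$. Consider the set of $t$ for which $\mathcal L_t$ has a normalized positive left null vector with neighbor ratios at most $Q$.

- It contains $0$. The matrix $\mathcal L_0$ generates an irreducible Markov chain, and the column equation gives the ratio bound for its stationary distribution.
- It is closed, since normalization and the ratio bound preserve positivity in the limit.
- It is open. At any of its points, (3.9) shows that the kernel consists of constants. For nearby $t$, the rank remains $N-1$, and the left null vector varies continuously. It stays positive with ratios at most $2Q$, and hence at most $Q$.

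The set therefore contains $t=1$. ∎

### A.2 Slopes for the resonate-and-fire model

Let $v_{eq}=0$, $r=\bar v'(T)$ and $s=t-T$. Then $\bar v=re^{-\lambda s}\sin s$ and $J=-re^{\lambda T}\sin T$. In these time units, the right sides of (2.3) are evaluated over $[0,T]$ and equal $Ta_\pm$. For the hard reset, $M=0$ and
$$\int_0^TZ_v\bar v'\,dt=\int_{-T}^0\cos s\,(\cos s-\lambda\sin s)\,ds=\tfrac12\big(T+\sin T\cos T+\lambda\sin^2T\big).$$
Also $JZ_v(T)=-e^{\lambda T}\sin T$ and $JZ_v(0)=-\sin T\cos T$. This gives (6.1) and the first formula in (6.2).

For the soft reset $w\mapsto w+r$ with $T=3\pi/2$, the velocity at threshold is $(r,\lambda r)$. A unit perturbation of $w$ at reset arrives at time $T$ as $(\chi,0)$. Projecting along the velocity gives $M=-\lambda\chi$, so the cycle is stable. The normalized adjoint solution with $Z_w(0)=Z_w(T)$ is
$$Z=\frac{e^{\lambda s}}{r(1+\lambda\chi)}\big(\cos s-\chi\sin s,\ \sin s+\chi\cos s\big).$$
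With $J=r/\chi$, we obtain
$$Ta_+=\frac{3\pi}4+\frac{\lambda+\chi+2\chi^{-1}}{2(1+\lambda\chi)},\qquad Ta_-=\frac{3\pi}4+\frac{\lambda-\chi}{2(1+\lambda\chi)}.$$
Both are positive, and their ratio is $\rho_{\rm soft}$.

### A.3 The phase model

*Proof of Proposition 6.2.* Let $a=\tilde H'(0)$ and fix $\alpha>|\tilde H''(0)|/a$. For $|\phi|\le\eta$ with $\eta$ small, both $\tilde H(\phi)$ and $-\tilde H(-\phi)$ are at most $a(e^{\alpha\phi}-1)/\alpha$.

In a locked solution, $|\Omega-\omega_i|\ge\delta/2$ on one cube. Replacing $\theta$ by $-\theta$ and $\tilde H(\phi)$ by $-\tilde H(-\phi)$ if necessary, we may assume that $\sum_{j\sim i}\tilde H(\theta_j-\theta_i)\ge\delta/(2K)$ there. Use the Cole–Hopf variable $\psi_i=e^{\alpha\theta_i}$, as in [8, 9]. Let $\Delta$ be the graph Laplacian of that cube, let $o$ be its end of the joining edge, and put $\mu=\alpha\delta/(2aK)$. Then
$$(\mu-\Delta)\psi\le(e^{\alpha\eta}-1)\,\psi_o\mathbf 1_o .$$
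The matrix $(\mu-\Delta)^{-1}$ has nonnegative entries, so
$$1\le(e^{\alpha\eta}-1)\,(\mu-\Delta)^{-1}_{oo}.$$

The normalized eigenvectors of $-\Delta$ are products of cosines indexed by $k\in\{0,\dots,n-1\}^3$. Their squared entries are at most $8/n^3$, and their eigenvalues are at least $4|k|^2/n^2$. Hence
$$(\mu-\Delta)^{-1}_{oo}\le\frac1{\mu n^3}+\frac2n\sum_{k\ne0}|k|^{-2}\le\frac1{\mu n^3}+C_0,$$
where $C_0$ is an absolute constant. If $C_0(e^{\alpha\eta}-1)<1$, we have a contradiction for large $n$. ∎

*Proof of Proposition 6.3.* While all lags are below $\eta$, the velocities $u_i=\dot\theta_i$ satisfy
$$\dot u_i=K\sum_{j\sim i}c_{ij}(t)(u_j-u_i)$$
almost everywhere, with rates bounded above and away from zero. Thus $\max_i u_i$ does not increase and $\min_i u_i$ does not decrease. It follows that $|u_i-\omega_i|\le\delta+CK(h+\ell)$.

Applying (4.1) at each time bounds every lag by $CS_\sigma(G)(\delta/K+h+\ell)$. This is at most $\eta/2$, so the bound persists for all time. On a finite connected graph, the equation for $u$ contracts $\max_iu_i-\min_iu_i$ exponentially. The lags therefore converge, and their limits give a locked solution. ∎
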